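# ON THE ALMOST SURE BEHAVIOUR OF THE SHORTEST-INTERVAL ESTIMATE OF THE MODE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let a density be positive and continuous on an open interval, zero elsewhere, and have a well separated mode. Estimate the mode by the midpoint, or the middle observation, of the shortest interval containing $2r_n+1$ of the first $n$ observations. For nondecreasing $r_n=o(n)$ we show that this estimate is strongly consistent if and only if $r_n/\log\log n\to\infty$. Under Venter's condition of order $k>0$ on the peak, we obtain the almost sure rate $(\log\log n/n)^{1/(1+2k)}$ when $r_n$ has the order $r_n^*=n^{2k/(1+2k)}(\log\log n)^{1/(1+2k)}$. If the peak is asymptotically a power of order $k$, we find the exact rate and the set of limit points for every nondecreasing $r_n$ with $r_n/\log\log n\to\infty$ and $r_n=o(r_n^*)$. Larger $r_n$ are also discussed.

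**2. Introduction.** Let $X_1,X_2,\dots$ be independent, with distribution function $F$ and density $f$. We assume throughout that

(i) $f$ is positive and continuous on an open interval and vanishes outside it;

(ii) this interval contains a point $\theta$ such that $\sup\{f(x):|x-\theta|\ge\delta\}<f(\theta)$ for every $\delta>0$.

Let $Y_1<\dots<Y_n$ be the first $n$ observations in order, and let $r_n$ be an integer with $3\le 2r_n+1\le n$. Let $W_n$ be the shortest of the intervals $[Y_{j-r_n},Y_{j+r_n}]$. We write $\theta_n$ for either its midpoint or its middle observation. These are the estimates of Venter [15]; see also Dalenius [3]. Put
$$\lambda_n=\log\log n,\qquad r_n^*=n^{2k/(1+2k)}\lambda_n^{1/(1+2k)}.$$

Venter proved that $\theta_n\to\theta$ with probability one (wp 1) under a condition which, for nondecreasing $r_n$, requires $r_n/\log n\to\infty$. For a peak of order $k\ge\frac12$ and $r_n=An^{2k/(1+2k)}$, he bounded the error by $o(n^{-1/(1+2k)}(\log n)^{1/k})$. Sager [14] weakened the assumptions on $f$ and improved the rates in some cases. Dasgupta and Kpotufe [4] bounded the error of the related nearest neighbour estimate at a quadratic peak, again with a power of $\log n$. At the other extreme, the closest pair of observations does not give a consistent estimate [9].

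Among all estimates, the minimax rate in probability at a peak of order $k$ is $n^{-1/(1+2k)}$, by Arias-Castro, Qiao and Zheng [1]. Mokkadem and Pelletier [12] proved laws of the iterated logarithm for smooth kernel estimates of the mode of a smooth density. Leclerc [10] studied the strong behaviour of the shorth and of Chernoff's estimate. We have not been able to consult [10], and the smooth case of our Theorem 3b may overlap with it.

The usual arguments approximate $f$ uniformly, and this is where $\log n$ enters (compare Devroye and Wagner [6]). We compare instead the *extreme* spacings near $\theta$ with those farther away. Their leading terms cancel, and the next term decides where $W_n$ lies.

Theorem 1 replaces $\log n$ by $\log\log n$ in the condition for consistency, and shows that this is best possible for every $f$. Theorem 2 improves Venter's speed of convergence under his own hypothesis on $f$, and allows $r_n$ to depend on the data. Theorem 3a gives the exact speed and constant at a power peak. For $r_n\sim An^{2k/(1+2k)}$, the true factor turns out to be $(\log\log n)^{1/(2k)}$ in place of $(\log n)^{1/k}$. Theorem 3b treats $r_n$ of order $r_n^*$ and larger.

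The block estimates of Section 3 adapt the double sum method of Pickands [13]. The proof of Theorem 3b follows the method used by Dümbgen, Wellner and Wolff [7] for Grenander's estimator.

**3. Consistency.**

THEOREM 1. (a) *Suppose that $r_n$, which may depend on the observations, satisfies wp 1*
$$r_n/\lambda_n\to\infty,\qquad r_n/n\to0.\tag{3.1}$$
*Then $\theta_n\to\theta$ wp 1.*

(b) *Suppose that $r_n$ is nonrandom and nondecreasing, and that $r_n/\lambda_n$ does not tend to infinity. Then wp 1 $\theta_n$ does not converge to $\theta$.*

We first prove three lemmas, which also serve the later sections. Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and may depend on $f$ and on fixed parameters such as $k,\eta$. The sign $\asymp$ means that a ratio lies between two such constants.

*A representation.* Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. For a set $R$ of area $|R|$, let $N(R)$ be the number of points in $R$, and let $\Delta(R)=N(R)-|R|$. List the points of $(0,1)\times(0,\infty)$ as $(U_i,T_i)$ with $T_1<T_2<\cdots$. We may take $X_i=F^{-1}(U_i)$. Wp 1, for all large $n$,
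$$|T_n-n|\le n^{1/2}\log n.\tag{3.2}$$

Call an interval $I$ *$(t,m)$-full* if $N(I\times(0,t])\ge m$, and call $\log\{m/(t|I|)\}$ its *level*. Call a compact interval $W$ a *$(t,m)$-window* if $F(W)$ is $(t,m)$-full, and call $\log\{m/(t|W|)\}$ its *score*. Then
$$\text{score of }W=\text{level of }F(W)+\log(\text{mean of }f\text{ over }W),\tag{3.3}$$
and $W_n$ is the $(T_n,2r_n+1)$-window of largest score.

*The function $D$.* Let $\varphi(y)=y-1+e^{-y}$ for $y\ge0$, let $\xi$ be its inverse, and put
$$D_s(a,b)=\xi\Big(\frac{a+b}s\Big)-\xi\Big(\frac as\Big)=\frac bs\int_0^1\xi'\Big(\frac{a+vb}s\Big)dv .$$
The derivative $\xi'=1/(1-e^{-\xi})$ exceeds 1 and decreases, and $\xi'(a)\asymp\min(1,a)^{-1/2}$. Also $a^{1/2}\xi'(a)$ increases, because $\varphi'^2-2\varphi\varphi''=2e^{-y}(\sinh y-y)\ge0$. The integrand therefore lies between $1$ and $v^{-1/2}$ times its value at $v=1$. It follows that
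$$D_s(a,b)\ge b/s,\qquad D_s(a,b)\asymp b\{s\min(s,a+b)\}^{-1/2},\tag{3.4}$$
$$v\le \frac{D_s(a,vb)}{D_s(a,b)}\le2v^{1/2}\quad(v\le1),\qquad \frac{D_s(a,vb)}{D_s(a,b)}\le v\quad(v\ge1),\tag{3.5}$$
$$D_{s'}(a',b')\sim D_s(a,b)\quad\text{if } s'\sim s,\ b'\sim b,\ a'-a=o(a+b).\tag{3.6}$$
For (3.6), note that the two integrands are asymptotically equal on $v\ge v_0$, while $v<v_0$ contributes a fraction at most $2v_0^{1/2}$ of each integral.

*Poisson estimates.* Let $|R|=me^{-y}$ with $m\ge1$ and $y>0$, and put
$$\kappa=\kappa(m,y)=m(1-e^{-y})^2\asymp\min\{m,m\varphi(y)\}.$$
The probability that $N(R)=j$ is $e^{-m\varphi(y)-y(j-m)}$ times the Poisson($m$) probability of $j$. The latter is at most $Cm^{-1/2}$, and is at least $cm^{-1/2}$ for $m\le j\le m+m^{1/2}$. Summing geometric series gives
$$P\{N(R)\ge m+x\}\le C\kappa^{-1/2}e^{-m\varphi(y)-yx}\qquad(x\text{ real}),\tag{3.7}$$
$$P\{N(R)\ge m\}\ge c(1+\kappa)^{-1/2}e^{-m\varphi(y)}\qquad(m\text{ an integer}).\tag{3.8}$$

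If also $|R'|=m'e^{-y'}$ with $y'>0$, then
$$P\{N(R)\ge m,\ N(R')\ge m'\}\le\exp\Big\{-\frac{m\varphi(y)+m'\varphi(y')}2-\frac{\kappa|R\setminus R'|}{8|R|}\Big\}.\tag{3.9}$$
To see this, apply Markov's inequality to $\exp\{(yN(R)+y'N(R'))/2\}$. The resulting exponent is $-\frac12\{m\varphi(y)+m'\varphi(y')\}-\frac12\int(e^{y1_R/2}-e^{y'1_{R'}/2})^2$. Now restrict the integral to $R\setminus R'$.

Finally, let $R$ range over the subrectangles of a box of area $v$ that share a given corner with it. We call these *anchored* in the box. Doob's $L^2$ inequality, applied to $e^{y\Delta/2}$ in each coordinate in turn (Cairoli [2]), gives for real $y$ and $x>0$
$$E\sup_R e^{y\Delta(R)}\le16e^{v(e^y-1-y)},\qquad\text{hence}\qquad P\{\inf_R\Delta(R)\le-x\}\le16e^{-x^2/(2v)}.\tag{3.10}$$

*Cells.* Consider a triple $(n,m,p)$ with integers $3\le m\le n$, with $0<p\le1$, and with $M=np/m\ge1$. Write $\lambda=\lambda_n$, $s=m-1$ and
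$$\begin{gathered}K=\min(m,\lambda+\log M),\qquad \Lambda=\lambda+\log K,\qquad H=\log M+\tfrac12\log K,\\ y_b=\xi\{(H+b)/s\},\qquad d=y_\Lambda-y_0=D_s(H,\Lambda).\end{gathered}$$
Then $K\le2e^\lambda$ and $\lambda\le\Lambda\le3\lambda$. By (3.4), and since $0\le y-\varphi(y)\le1$,
$$d\asymp\lambda(mK)^{-1/2},\qquad e^{y_b-m\varphi(y_b)}\asymp M^{-1}K^{-1/2}e^{-b},\qquad \kappa(m,y_b)\asymp K\ \text{ if } b\asymp\lambda.\tag{3.11}$$
The *cell* of the triple consists of the pairs $(t,m')$ with $|t/n-1|\le1/K$ and $m'$ an integer in $[m,m+m/K)$. If $K=m$, only $m'=m$ occurs.

The following observation will be used twice. Take $\nu\le K^2$ events $A_i=\{N(R_i)\ge m_i\}$, where $m_i$ is an integer, $|R_i|=m_ie^{-z_i}$, $m_i\varphi(z_i)=h+O(1)$ and $\kappa(m_i,z_i)\asymp K$. Suppose that, of any two of the $R_i$, one has a fraction at least $c\lambda^2/K$ of its area outside the other. By (3.8) and (3.9),
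$$P(A_i)\ge cK^{-1/2}e^{-h},\qquad \sum_{j\ne i}P(A_iA_j)\le CK^2e^{-h-c\lambda^2}=o(P(A_i)).$$
If $B_i$ is independent of $A_i$ and $P(B_i)\ge\frac12$, Bonferroni's inequality then gives
$$P\Big(\bigcup_iA_iB_i\Big)\ge c\,\nu K^{-1/2}e^{-h}.\tag{3.12}$$

LEMMA 1. *Let $b,Q\ge1$, and let $J$ be an interval of length at most $Qp$. The probability that, for some $(t,m')$ in the cell, a $(t,m')$-full interval meeting $J$ has level at least $y_b$ is at most $CQ\lambda b^3e^{-b}$, where $C$ is an absolute constant.*

PROOF. Put $y=y_b$, $\kappa=\kappa(m,y)$ and $K'=10(K+\kappa)$. Since $\kappa\asymp\min(m,H+b)$, we have $cK/\lambda\le\kappa\le CbK$. Cover the cell by $O(b^2)$ parts of the form $1\le t/t_1\le1+1/K'$, $1\le m'/m_1\le1+1/K'$, with $(t_1,m_1)$ in the cell. Fix one part and put $w=m_1e^{-y}/t_1$.

An interval as in the lemma can be extended to an interval $I$ of length exactly $m'e^{-y}/t$. Then $R=I\times(0,t]$ satisfies $\Delta(R)\ge m_1(1-e^{-y})$. The left end of $I$ lies in $[x-w/K',x]$ for one of at most $CK'QMe^y$ grid points $x$.

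For fixed $x$, the rectangle $R$ contains $R_0=[x,x+w(1-2/K')]\times(0,t_1]$. This has area $m_0e^{-y}$, where $m_0=m_1(1-2/K')$. The rest of $R$ consists of a left, a right and a top strip. They are anchored in three disjoint fixed boxes outside $R_0$, each of area at most $Cme^{-y}/\kappa$. Let $\Delta^*$ be the sum of the three suprema of $\Delta$. It is independent of $N(R_0)$. Since $e^{-y}(e^y-1-y)\le C(1-e^{-y})^2$, (3.10) gives $Ee^{y\Delta^*}\le C$.

We must have
$$N(R_0)\ge m_0+(m_1-m_0)(1-e^{-y})-\Delta^*.$$
By (3.7) and the inequality $y(1-e^{-y})\ge\varphi(y)$, this has probability at most $C\kappa^{-1/2}e^{-m\varphi(y)}$. Sum over grid points and parts, and use (3.11). The result is at most $Cb^2QK'(\kappa K)^{-1/2}e^{-b}$, and $K'(\kappa K)^{-1/2}\le C(\lambda b)^{1/2}$. ∎

LEMMA 2. *For $0<\eta\le1$ there is an $M_0$ with the following property. Let $m\ge\lambda$ and $M\ge M_0$, and let $J$ be an interval of length $p$. With probability at least $1-e^{-6\lambda}$, for every $(t,m')$ in the cell, $J$ contains a $(t,m')$-full interval of level at least $y_0-\eta d$.*

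PROOF. Put $y=y_0-\eta d$. Here $K\ge\lambda$, so that $d\le C$.

Suppose first that $y_0<\eta d/2$. Then $y_\Lambda>3y_0$, and concavity of $\xi$ gives $H<\Lambda/2$. Hence $K\le C\lambda$ and $md^2\ge c\lambda$. Choose in $J$ at least $cM$ disjoint segments of length $3me^{-y}/n$. In each, let $I$ be the initial interval of length $m'e^{-y}/t$. Since $y\le-\eta d/2$, it is full whenever $\Delta(I\times(0,t])\ge-\eta md/2$. These rectangles are anchored in a box of area at most $Cm$. By (3.10), a segment fails somewhere in the cell with probability at most $16e^{-c\lambda}$. The segments are independent, so the assertion holds if $M_0$ is large.

Now suppose that $y_0\ge\eta d/2$, and put $z=y_0-\eta d/4$. Then $z\ge cy_\Lambda$, so $\kappa(m,z)\asymp K$ and $\varphi'(z)\ge c\varphi'(y_\Lambda)$. By convexity,
$$s\varphi(z)\le H-csd\,\varphi'(y_\Lambda)\le H-c\lambda.\tag{3.13}$$
Let $t_0=n(1-1/K)$. Let $m_0=m$ if $K=m$, and $m_0=\lfloor m(1-3/K)\rfloor$ otherwise. Take an interval $I_0$ of length $w=m_0e^{-z}/t_0$, and put $R_0=I_0\times(0,t_0]$ and $A=\{N(R_0)\ge m_0\}$. We construct an event $B$, independent of $A$ and of probability at least $\frac12$, such that $AB$ provides the required intervals.

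If $K=m$, let $B$ be the sure event. On $A$, the interval $I_0$ is full throughout the cell. Its level is at least $z-3/m$, which exceeds $y$ because $d\ge\lambda/m$.

If $K<m$, then $y_\Lambda\asymp(K/m)^{1/2}$ and $d\le C\lambda/K$. Extend $I_0$ to the right to an interval $I$ of length $m'e^{-y}/t\ge w$, and put $R=I\times(0,t]$. On $A$, the interval $I$ is full provided that
$$\Delta(R\setminus R_0)\ge(m'-m_0)(1-e^{-y})-m_0(e^{-y}-e^{-z}).$$
Let $B$ be the event that this holds throughout the cell. The right side is at most $5my_\Lambda/K-cmd\le-c\lambda(m/K)^{1/2}$. The set $R\setminus R_0$ consists of two strips, anchored in boxes of area at most $Cm(1/K+d)\le Cm\lambda/K$. By (3.10), $P(B)\ge1-32e^{-c\lambda}\ge\frac12$.

In either case choose in $J$ at least $cMe^z$ disjoint segments of length $Cw$. In each, take $\nu=\lceil K/\lambda^2\rceil$ positions for $I_0$, spaced $w/\nu$ apart. By (3.12), a segment succeeds with probability at least $c\lambda^{-2}K^{1/2}e^{-m\varphi(z)}$. By (3.13), these probabilities add up to at least $c\lambda^{-2}e^{c\lambda}$. So all segments fail with probability at most $\exp(-c\lambda^{-2}e^{c\lambda})\le e^{-6\lambda}$. ∎

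For the third lemma, let $m_n$ be a nonrandom nondecreasing sequence of integers with $3\le m_n\le n$. Let $L$ be a large integer, and consider the indices with $L\le\log n\le2L$. Call two such indices $n\le n'$ a *close pair* if $n'm_{n'}\le nm_n(1+\lambda_n^{-1/2})$.

LEMMA 3. *Let $0<\eta<\frac12$. For each such $n$, let $J_n\subset[0,1]$ be an interval of length $p_n$, with $np_n/m_n$ exceeding a sufficiently large constant. For each close pair, let $B(n,n')$ be an event of probability at least $\frac12$, determined by the points outside $J_n\times(0,\infty)$. Then with probability at least $c>0$, not depending on $L$, there is a close pair for which $B(n,n')$ occurs and $J_n$ contains a $(T_{n'},m_{n'})$-full interval of level at least*
$$y_{(1-\eta)\Lambda}-3n^{-1/2}\log n .$$
*Here $y$ and $\Lambda$ belong to the triple $(n',m_{n'},p_n)$.*

PROOF. Divide $[L,2L]$ into $\lceil L\log L\rceil$ parts of equal length $\beta$. The indices with $\log n$ in one part form a block. The nondecreasing function $\log m_n+\min(m_n,2L)$ increases by at most $4L$ in all, and so by at most $8\beta$ on at least half of the blocks. On such a block all pairs are close, and $m_n$ is either constant or at least $2L$. We retain $cL/\log L$ of these blocks, so far apart that the intervals $(n/L,ne^\beta]$ are disjoint, where $n$ is the first index of a block.

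Fix a retained block. Let $K,M,\Lambda$ and $z=y_{(1-\eta)\Lambda}$ refer to $(n,m,p)=(n,m_n,p_n)$. For integers $0\le i\le\beta K/(2\lambda^2)$ put
$$n_i=\lceil ne^{i\lambda^2/K}\rceil,\qquad t_i=n_i-n_i^{1/2}\log n_i,\qquad \mu_i=m_{n_i}.$$
Let $z_i$ be the value of $y_{(1-\eta)\Lambda}$ for $(n_i,\mu_i,p)$. The quantities $H$ and $\Lambda$ vary by $O(1)$ with $i$. Either $\mu_i=m$ for all $i$, or all the $z_i$ are bounded. In both cases
$$z_i=z+O(1),\qquad \mu_i\varphi(z_i)=m\varphi(z)+O(1)\le CL.$$

Let $I$ have length $w_i=\mu_ie^{-z_i}/t_i$, and put $\tau=n/L$ and $e_i=\lfloor\mu_i\tau/t_i\rfloor$. The interval $I$ is $(t_i,\mu_i)$-full if the following *early* and *late* events both occur:
$$N(I\times(0,\tau])\ge e_i,\qquad N(I\times(\tau,t_i])\ge\mu_i-e_i .$$
Since $e_i\varphi(z_i)\le C$, the early event has probability at least $c$ by (3.8). The late rectangle has area $(\mu_i-e_i)e^{-z_i'}$ with $0\le z_i'-z_i\le2/\mu_i$. Hence $(\mu_i-e_i)\varphi(z_i')=m\varphi(z)+O(1)$, and the corresponding $\kappa$ has order $K$.

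Choose in $J_n$ at least $cMe^z$ disjoint segments of length $Cme^{-z}/n$. In each segment, and for each $i$, take $\nu=\lceil K/\lambda^2\rceil$ positions for $I$, spaced $w_i/\nu$ apart. This gives between $cK^2\lambda^{-5}$ and $K^2$ late events per segment. They satisfy the separation condition of (3.12), through position when their times are equal and through time otherwise. By (3.12) and (3.11), the probabilities that the individual segments contain a late event add up to at least
$$cMe^z\lambda^{-5}K^{3/2}e^{-m\varphi(z)}\ge c\lambda^{-5}Ke^{-(1-\eta)\Lambda}\ge c\lambda^{-5}L^{-1+\eta}.$$
The segments are independent. So the event $E$ that some late event occurs in the block has probability at least $L^{-1+\eta/2}$.

On $E$, select the first late event that occurs, in a fixed order. Let $E'\subset E$ be the event that the corresponding early event and $B(n,n_i)$ occur too. These depend on disjoint sets of points, so $P(E')\ge cP(E)$. The events $E$ of different retained blocks are independent, and their probabilities have a sum $S\ge1$. The Cauchy–Schwarz inequality gives
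$$P\Big(\bigcup E'\Big)\ge\frac{c^2S^2}{S+S^2}\ge\frac{c^2}2.$$
Finally, with probability tending to 1, (3.2) holds at all the indices concerned. Replacing $t_i$ by $T_{n_i}$ then preserves fullness and lowers the level by at most $3n^{-1/2}\log n$. ∎

PROOF OF THEOREM 1. (a) Let $L$ run through the powers of 2. Sort the pairs $(n',m')$ with $L\le\log n'\le2L$ and odd $m'\in[3,n']$ into $O(L^4)$ classes, according to the integer parts of $8L\log n'$ and $8L\log m'$. The least values $(n,m)$ of the two coordinates form the *corner* of a class. We always have $K\le3L$. By (3.2), for large $L$ the cell of the corner therefore contains $(T_{n'},m')$ for every member of the class. The Borel–Cantelli lemma shows:

(3.14) If an event of probability $O(e^{-5\lambda})$ is attached to each corner, then wp 1 only finitely many of these events occur.

Given $\delta>0$, choose $\delta'<\delta$ and $g>0$ such that $f_1=\inf_{|x-\theta|\le\delta'}f$ is positive and at least $e^g\sup_{|x-\theta|\ge\delta}f$. Let $J=F([\theta-\delta',\theta+\delta'])$ and $p=|J|$. If $C_0$ is large, all corners with $C_0\lambda\le m\le n/C_0$ have $M\ge M_0$ and $7d<g$.

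Apply Lemma 2 to $J$ with $\eta=1$, and Lemma 1 to $[0,1]$ with $b=6\Lambda$, noting that $y_{6\Lambda}\le y_0+6d$. Outside an event of probability $O(e^{-5\lambda})$, the following holds throughout the cell. Some window in $[\theta-\delta',\theta+\delta']$ has score at least $\log f_1+y_0-d$, and every window disjoint from $[\theta-\delta,\theta+\delta]$ has a smaller score. By (3.14) and (3.1), $W_n$ eventually meets $[\theta-\delta,\theta+\delta]$ and has length at most $2\delta$.

(b) Put $m_n=2r_n+1$. By monotonicity there are a constant $C_0$ and infinitely many integers $L$ such that $m_n\le C_0\lambda_n$ whenever $L\le\log n\le2L$. For these indices (3.4) gives $y_{3\Lambda/4}-y_{\Lambda/4}\ge g$, where $g=1/(2C_0)$.

Choose a compact interval $Z$ of positive length, not containing $\theta$, on which $f\ge e^{-g/2}f(\theta)$. Put $J_n=F(Z)$. Let $B(n,n')$ be the event that, throughout the cell of $(n',m_{n'},p_n)$, every window disjoint from $Z$ has score less than $\log f(\theta)+y_{\Lambda/4}$. Its probability tends to 1 by Lemma 1.

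Apply Lemma 3 with $\eta=\frac14$. With probability at least $c$, for some close pair, $B(n,n')$ occurs and a $(T_{n'},m_{n'})$-window in $Z$ exceeds that score. Then $W_{n'}$ meets $Z$ and has length $O(m_{n'}/n')=o(1)$. So for some $\delta>0$, with positive probability, $W_n$ is disjoint from $[\theta-\delta,\theta+\delta]$ infinitely often. This event is invariant under finite permutations of the $X_i$. It therefore has probability one by the Hewitt–Savage law [8]. ∎

**4. Speed of convergence.** We suppose that there are constants $k,\rho,\delta_0>0$ and $q>1$ such that
$$\inf_{|x-\theta|\le\delta}f(x)\ge(1+\rho\delta^k)\sup_{|x-\theta|\ge q\delta}f(x)\qquad(0<\delta\le\delta_0).\tag{4.1}$$
Venter's hypothesis is the case $q=2$. Other ratios were allowed by Sager [14]. Define
$$\ell=\log^+\big(nr^{-1-1/(2k)}\big),\qquad \varepsilon(n,r)=D_{2r}\big(\ell,\ \lambda_n+\log\{1+\min(r,\ell)\}\big).\tag{4.2}$$
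By (3.4), for $r\ge\lambda_n$,
$$\varepsilon(n,r)\asymp\lambda_n\{r\min(r,\lambda_n+\ell)\}^{-1/2}\le(\lambda_n/r)^{1/2}.\tag{4.3}$$

THEOREM 2. *Suppose that (4.1) holds. There is a constant $C$ such that, for any $r_n$ as in Theorem 1(a), wp 1 for all large $n$,*
$$|\theta_n-\theta|\le\max_{x\in W_n}|x-\theta|\le C\{\varepsilon(n,r_n)^{1/k}+r_n/n\}.$$
*In particular, if $r_n\asymp r_n^*$, then $\theta_n-\theta=O\{(\lambda_n/n)^{1/(1+2k)}\}$ wp 1.*

Two preparations are needed. First, by (3.6), $\varepsilon(n',r')\sim\varepsilon(n,r)$ when $n'\sim n$ and $r'\sim r$. Moreover, uniformly over triples with $m=2r+1$ and $r\ge\lambda$, and writing $\varepsilon=\varepsilon(n,r)$,
$$p\asymp\varepsilon^{1/k}+r/n\quad\text{implies}\quad d\sim\varepsilon.\tag{4.4}$$
Indeed $M\asymp1+nr^{-1-1/(2k)}(r^{1/2}\varepsilon)^{1/k}$, so (4.3) gives $\log M=\ell+O(\log(\lambda+\ell))$. Thus $H=\ell+o(\lambda+\ell)$ and $\log K=\log\{1+\min(r,\ell)\}+O(\log\lambda)$, and (3.6) applies.

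The second preparation sums Lemma 1 over the distances from $\theta$.

LEMMA 4. *Fix $Q\ge1$. Suppose that $d\le Qp^k$ and $1\le b\le Q\Lambda$, and that a number $\mu$ and a set $Z$ satisfy*
$$\mu-\log f(x)\ge\max\{y_b-y_0,\ Q^{-1}\min(1,|x-\theta|)^k\}\qquad(x\notin Z).$$
*The probability that, somewhere in the cell, a window disjoint from $Z$ has score at least $\mu+y_0$ is at most $C\lambda^4e^{-b}$, where $C$ depends only on $Q$, $k$ and $f(\theta)$.*

PROOF. For such a window $W$, let $j\ge0$ be the least integer with $\min\{1,\operatorname{dist}(W,\theta)\}\le2^jp$. Then $F(W)$ meets a fixed interval of length at most $C2^jp$. By (3.3) its level is at least $y_b$. For $j\ge1$ its level is also at least $y_0+v_jd$, where $v_j=Q^{-2}2^{(j-1)k}$.

For the boundedly many $j$ with $v_j<Q+1$, apply Lemma 1 with $b$. For the other $j$, the level is at least $y_{v_j\Lambda}$ by (3.5). Lemma 1 bounds their total contribution by
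$$C\lambda^4e^{-b}\sum_j2^jv_j^3e^{-(v_j-Q)}\le C\lambda^4e^{-b}.\qquad∎$$

PROOF OF THEOREM 2. Decrease $\delta_0$ so that $\rho\delta_0^k\le1$ and $f\ge f(\theta)/2$ within $\delta_0$ of $\theta$. For a corner $(n,m)$ with $m=2r+1$, put $\delta=C_1\{\varepsilon(n,r)^{1/k}+r/n\}$. By (3.1) and (4.3), only corners with $r\ge\lambda$ and $\delta\le\delta_0$ need be considered.

Let $J=F([\theta-\delta,\theta+\delta])$, let $p=|J|$, and let $f_1$ be the infimum of $f$ on $[\theta-\delta,\theta+\delta]$. By (4.4) we can fix $C_1$ so large that $M\ge M_0$ and $\rho\delta^k\ge24d$ for all large $n$. Put $\mu=\log f_1-d$. By Lemma 2 with $\eta=1$, outside an event of probability at most $e^{-6\lambda}$, there is throughout the cell a window in $[\theta-\delta,\theta+\delta]$ with score at least $\mu+y_0$.

For $|x-\theta|>q\delta$, apply (4.1) with $\delta'=\min(\delta_0,|x-\theta|/q)\ge\delta$. This gives
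$$\mu-\log f(x)\ge\tfrac12\rho\delta'^k-d\ge\tfrac14\rho\delta'^k\ge6d\ge y_{6\Lambda}-y_0.$$
So Lemma 4 applies with $b=6\Lambda$ and $Z=[\theta-q\delta,\theta+q\delta]$. By (3.14), the shortest interval eventually meets $Z$ and has length at most $2\delta$. Since $\varepsilon(n,r)^{1/k}+r/n$ varies by a factor $1+o(1)$ within a class, the bound follows. The last assertion follows from (4.3). ∎

**5. Limit points.** Suppose now that for some $k,c_+,c_->0$,
$$f(\theta+x)=f(\theta)\{1-\psi(x)+o(|x|^k)\}\quad(x\to0),\qquad \psi(x)=\begin{cases}c_+x^k,&x\ge0,\\ c_-|x|^k,&x<0.\end{cases}\tag{5.1}$$
Together with (ii), this implies (4.1) for large $q$. It also implies
$$\log f(\theta)-\log f(x)\ge c\min(1,|x-\theta|)^k.\tag{5.2}$$
In this section $r_n$ is nonrandom.

THEOREM 3a. *Suppose that (5.1) holds and that $r_n$ is nondecreasing, with $r_n/\lambda_n\to\infty$ and $r_n/r_n^*\to0$. Then wp 1 the sequence*
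$$(\theta_n-\theta)\big/\varepsilon(n,r_n)^{1/k}$$
*is bounded, and its set of limit points is $[-c_-^{-1/k},\,c_+^{-1/k}]$.*

PROOF. Write $m_n=2r_n+1$, $\varepsilon_n=\varepsilon(n,r_n)$ and $\delta_n=\varepsilon_n^{1/k}$. From (4.3),
$$\varepsilon_n\to0,\qquad n^{-1/2}\log n=o(\varepsilon_n),\qquad n\delta_n/r_n\to\infty.\tag{5.3}$$
For the last relation, $n\delta_n/r_n$ is at least $c(r_n^*/r_n)^{1+1/(2k)}$ when $\ell\le\lambda_n$, and at least $ce^\ell\ell^{-1/(2k)}$ otherwise. In particular, a $(T_n,m_n)$-window whose score is bounded below has length $o(\delta_n)$. We must show that the set of limit points is $\{\psi\le1\}$.

*There are no other limit points.* Fix $0<\eta<1$. Let $J_n=F(\{x:\psi(x-\theta)\le\eta\varepsilon_n\})$, whose length $p_n$ has order $\delta_n$. For the triple $(n,m_n,p_n)$ we have $M\to\infty$ and $d\sim\varepsilon_n$. Put
$$\mu=\log f(\theta)-3\eta\varepsilon_n,\qquad Z=\{x:\psi(x-\theta)\le(1+6\eta)\varepsilon_n\}.$$
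Lemma 2 supplies, throughout the cell, a window of score at least $\mu+y_0$. Outside $Z$, the difference $\mu-\log f(x)$ is at least $(1+2\eta)d$, and is also at least half of $\log f(\theta)-\log f(x)$. By (3.5) and (5.2), Lemma 4 applies with $b=(1+2\eta)\Lambda$. So, except with probability $O(e^{-(1+\eta)\Lambda})$, throughout the cell the shortest window meets $Z$ and has length $o(\delta_n)$.

Starting from a large $n_1$, let $n_{i+1}$ be the least $n$ with $nm_n\ge n_im_{n_i}e^{1/(2K_i)}$, where $K_i$ belongs to the triple at $n_i$. By (3.2), the cell at $n_i$ eventually contains $(T_n,m_n)$ for all $n_i\le n<n_{i+1}$. On this range $\delta_n\sim\delta_{n_i}$.

The function $\log(nm_n)$ increases, and is at most $4L$ when $\log n\le2L$. Hence the sum of $1/K_i$ over $L\le\log n_i\le2L$ is at most $8L+1$. Since $e^{\Lambda_i}=K_i\log n_i$,
$$\sum_ie^{-(1+\eta)\Lambda_i}\le\sum_{L=1,2,4,\dots}(8L+1)L^{-1-\eta}<\infty.$$
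By the Borel–Cantelli lemma, $\limsup\psi\{(\theta_n-\theta)/\delta_n\}\le1+6\eta$ wp 1. Now let $\eta\to0$.

*Every point of $\{\psi\le1\}$ is a limit point.* Let $\psi(u)<1$. Take $\zeta>0$ so small that $\psi\le1-\zeta$ on $[u-\zeta,u+\zeta]$, and $\eta>0$ so small that $\eta+2\eta^{1/2}<\zeta$. Put $Z_n=\theta+\delta_n[u-\zeta,u+\zeta]$ and $J_n=F(Z_n)$. For a close pair we have $\varepsilon_{n'}\sim\varepsilon_n$, and the triple $(n',m_{n'},p_n)$ has $d\sim\varepsilon_n$.

Let $B(n,n')$ be the event that, throughout the cell of this triple, every window disjoint from $Z_n$ has score less than $\log f(\theta)+y_{\eta\Lambda}$. Its probability tends to 1, by Lemma 4 with $Z$ empty, $b=\eta\Lambda$ and $\mu=\log f(\theta)+y_b-y_0$.

By Lemma 3, for every large $L$ the following has probability at least $c$. For some close pair, $B(n,n')$ occurs and $Z_n$ contains a $(T_{n'},m_{n'})$-window of score at least
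$$\log f(\theta)+y_{(1-\eta)\Lambda}-(1-\zeta+o(1))\varepsilon_n .$$
Here we have used (3.3) and (5.3). This score exceeds $\log f(\theta)+y_{\eta\Lambda}$, because (3.5) gives $y_{(1-\eta)\Lambda}-y_{\eta\Lambda}\ge(1-\eta-2\eta^{1/2})d$. So $W_{n'}$ meets $Z_n$ and has length $o(\delta_n)$.

Thus $W_n\subset\theta+\delta_n[u-2\zeta,u+2\zeta]$ infinitely often with positive probability, and hence wp 1 by the Hewitt–Savage law. Taking $u$ and $\zeta$ rational completes the proof. ∎

We turn to larger $r_n$. For $h>0$ and $g\in L^2(\mathbb R)$ define
$$\Psi_g(u)=\int_{u-h}^{u+h}(\psi-g),\qquad \mathcal E(u)=\inf\Big\{\int g^2:\ u\text{ minimizes }\Psi_g\Big\}.$$

THEOREM 3b. *Suppose that (5.1) holds.*

(a) *Let $r_n/r_n^*\to A\in(0,\infty)$, and take $h=A/f(\theta)$. Wp 1 the sequence $(n/\lambda_n)^{1/(1+2k)}(\theta_n-\theta)$ is bounded. Its set of limit points contains $\{\mathcal E<2/f(\theta)\}$ and is contained in $\{\mathcal E\le2/f(\theta)\}$.*

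(b) *Let $r_n/r_n^*\to\infty$ and $r_n/n\to0$. Then wp 1*
$$\frac{nf(\theta)}{r_n}(\theta_n-\theta)\to\frac{c_-^{1/k}-c_+^{1/k}}{c_-^{1/k}+c_+^{1/k}}.$$

PROOF. (a) Put $a_n=(\lambda_n/n)^{1/(1+2k)}$. By Theorem 2, eventually $W_n\subset\theta+a_n[-C_2,C_2]$. Enlarge $C_2$ so that all minimizers of all $\Psi_g$ with $\int g^2\le2/f(\theta)$ lie in $(-C_2+h,C_2-h)$. This is possible since $|\Psi_g-\Psi_0|\le(2h\int g^2)^{1/2}$.

Let $F_n$ be the empirical distribution function. We use the local functional law of the iterated logarithm of Mason [11] and Deheuvels and Mason [5], in the two-sided form used in [7]. It states that if $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/\lambda_n\to\infty$, then wp 1 the functions
$$x\mapsto\{2f(\theta)a_n\lambda_n/n\}^{-1/2}\{(F_n-F)(\theta+a_nx)-(F_n-F)(\theta)\}$$
are relatively compact in the uniform norm on $[-C_2,C_2]$. Their limit points are the functions $\int_0^xg$ with $\int g^2\le1$.

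Since $\lambda_n/(na_n)=a_n^{2k}$, it follows that
$$\Gamma_n(x):=\frac{F_n(\theta+a_nx)-F_n(\theta)}{f(\theta)a_n}=x-a_n^k\Big\{\int_0^x\psi-G_n(x)\Big\},\tag{5.4}$$
where $G_n$ is relatively compact, with limit points $\int_0^xg$, $\int g^2\le2/f(\theta)$.

Take a subsequence along which $G_n$ tends to one of these. Let $[Y_{j-r_n},Y_{j+r_n}]=\theta+a_n[x,x']$ with $[x,x']\subset[-C_2,C_2]$. Then $\Gamma_n(x')-\Gamma_n(x)=2h_n$, where $h_n=r_n/(nf(\theta)a_n)\to h$. Hence, uniformly in $j$,
$$x'-x=2h_n+a_n^k\{\Psi_g(\tfrac12(x+x'))+o(1)\}.$$
Since $\Gamma_n$ tends uniformly to the identity, the midpoints become dense, and each middle observation is within $o(a_n)$ of its midpoint. So every limit point of $(\theta_n-\theta)/a_n$ along the subsequence minimizes $\Psi_g$. This proves the second inclusion.

If $\mathcal E(u)<2/f(\theta)$, choose $g$ with $\int g^2<2/f(\theta)$ for which $u$ is a minimizer. Adding a small positive multiple of $1_{[u-h,u+h]}$ to $g$ makes $u$ the only minimizer. This proves the first inclusion.

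(b) Put $a_n=r_n/n$ and $h=1/f(\theta)$. Theorem 2 again confines $W_n$ to $\theta+a_n[-C_2,C_2]$. Apply (3.10), with $y=\pm(2^{-j}\log i)^{1/2}$, to the boxes with a corner at $(F(\theta),0)$, height $2^i$ and area $2^j$, where $\log i\le2^j\le2^i$. Each box has $\sup|\Delta|\le C(2^j\log i)^{1/2}$ except with probability $O(i^{-3})$. So wp 1, uniformly for $|x|\le C_2$,
$$n\{F_n(\theta+a_nx)-F_n(\theta)\}=T_n\{F(\theta+a_nx)-F(\theta)\}+O((r_n\lambda_n)^{1/2}).$$
Now $(\lambda_n/r_n)^{1/2}=o(a_n^k)$, so $n\Gamma_n/T_n$ has the form (5.4) with $G_n\to0$. The argument of (a) shows that $(\theta_n-\theta)/a_n$ tends to the unique minimizer of $\Psi_0$. This is the solution of $c_+(h+u)^k=c_-(h-u)^k$. ∎

*Special cases.* Let (5.1) hold and let $r_n$ be nondecreasing. We use $\xi(a)\sim(2a)^{1/2}$ and $\xi'(a)\sim(2a)^{-1/2}$ as $a\to0$, and $\xi'(a)\to1$ as $a\to\infty$.

*Case* (i). Let $r_n\sim An^{2k/(1+2k)}$, which is Venter's choice when $k\ge\frac12$. Then $\varepsilon_n\sim(\lambda_n/r_n)^{1/2}$, and wp 1
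$$\limsup_{n\to\infty}\ \pm\, n^{1/(1+2k)}(\log\log n)^{-1/(2k)}(\theta_n-\theta)=(Ac_\pm^2)^{-1/(2k)}.$$

*Case* (ii). Let $r_n\sim An^\nu$ with $0<\nu<2k/(1+2k)$, and put $\omega=1-\nu-\nu/(2k)$. Then Theorem 3a holds with
$$\varepsilon_n\sim\lambda_n(\omega r_n\log n)^{-1/2}.$$
Thus $\log n$ appears in the denominator of the true rate.

*Case* (iii). Let $r_n=o(\log n)$ and $r_n/\lambda_n\to\infty$. Then Theorem 3a holds with $\varepsilon_n\sim(\lambda_n+\log r_n)/(2r_n)$.

*Case* (iv). Let $f(\theta+x)=\gamma_0-\frac12\gamma x^2+o(x^2)$ with $\gamma>0$, and let $r_n\sim An^{4/5}\lambda_n^{1/5}$ with $A^5>3\gamma_0^6/\gamma^2$. Then wp 1 the limit points of $(n/\lambda_n)^{1/5}(\theta_n-\theta)$ form the interval
$$|u|\le\gamma_0\{3/(\gamma A)^2\}^{1/3}.$$
By Theorem 3b it suffices to show that, with $\alpha=2\gamma h/\gamma_0$, we have $\mathcal E(u)\ge\alpha^2\min(|u|,h)^3/6$, with equality for $|u|\le h$. We argue as in [7].

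Here $\Psi_g'(x)=\alpha x-e(x)$, where $e(x)=g(x+h)-g(x-h)$. Let $u>0$ minimize $\Psi_g$, and put $v=\min(u,h)$ and $e_0(x)=\alpha(x-u+v)$. Then $\int_x^u(e-e_0)\ge0$ for $u-v\le x\le u$. Integrating in $x$ gives $\int_{u-v}^u(e-e_0)e_0\ge0$. Hence
$$\int g^2\ge\tfrac12\int_{u-v}^ue^2\ge\tfrac12\int_{u-v}^ue_0^2=\alpha^2v^3/6.$$
For $u\le h$, equality is attained by $g(x\pm h)=\pm\alpha x/2$ for $0\le x\le u$, with $g=0$ elsewhere. For this $g$, the function $\Psi_g$ decreases up to $0$, is constant on $[0,u]$, and then increases. Negative $u$ follow by symmetry.

*Remark.* Suppose that $c_+\ne c_-$. Consider nondecreasing sequences satisfying (3.1) for which $r_n/r_n^*$ has a limit in $[0,\infty]$. By Theorems 3a and 3b and (4.3), $\limsup(n/\lambda_n)^{1/(1+2k)}|\theta_n-\theta|$ is wp 1 infinite when that limit is $0$ or $\infty$, and is finite and positive otherwise. Among such sequences, therefore, $r_n^*$ is the best order of window, and the rate in Theorem 2 cannot be improved.
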